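# The Second Local Step Can Erase the First: A Tight Dimension-Free $K^{-1/3}$ Rate for Noisy Multi-Step Local Training with Fixed-Grid Model Uploads

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Fed-MADRL protocol of Chang, Song, Doan, and Liu, each agent takes $\tau$ stochastic gradient steps and uploads its model after randomly rounding it to a fixed grid. The squared gradient norm is known to be $O(K^{-1/4})$ after $K$ rounds. We determine how far this rate can be improved without changing the agents. We keep the same abstract assumptions: $L$-smooth objectives, bounded gradients, and bounded gradient variance and quantization error. We consider at least two agents, a positive variance bound, local learning rates at most $1/L$, and the worst case over the dimension. In this setting the optimal rate is $\Theta(K^{-1/3})$ for every $\tau\ge2$ and $\Theta(K^{-1/2})$ for $\tau=1$. The lower bounds hold for every server, including one that reads the uploads individually and adaptively assigns each agent its own starting point and learning rate. In the hard instance, gradient noise carries an agent into a region where its second step undoes its first, and quantization prevents the server from locating that region. Noise is essential: with exact gradients and $\tau=2$, we give a server with rate $O(K^{-2/5})$.**

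***Index Terms*—Federated learning (FL), random quantization, local updates, nonconvex optimization, minimax lower bounds, dynamic spectrum access (DSA).**

## I. Introduction

Secondary users that learn a common spectrum access policy have little bandwidth to spend on coordination. Fed-MADRL [1] saves bandwidth in two ways. Each agent performs $\tau$ policy gradient steps between uploads, and it rounds its model to a grid that is fixed in advance. Since no range or scale is transmitted, the rounding error does not shrink during training. The server compensates with a global learning rate, and the squared gradient norm is shown in [1] to decay as $O(K^{-1/4})$ in the number $K$ of rounds. This paper asks for the best rate that any server can obtain from these uploads.

The fixed grid separates the problem from much of the work on quantized FL. FedPAQ [2] reaches the rate $K^{-1/2}$ by quantizing model differences with an error proportional to their size. Zheng, Shen, and Chen [3] quantize the weights themselves, but let the precision grow. Persistent rounding errors have been handled with two step sizes in decentralized optimization [4], [5]. The closest upper bound is that of Reisizadeh *et al.* [5], who obtain $O(K^{-1/3})$ for a decentralized nonconvex method with step sizes $K^{-1/6}$ and $K^{-1/2}$. Their tuning carries over to Fed-MADRL, so the real question is whether a better server can pass the exponent $1/3$.

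The lower bounds known to us do not answer it. Those for local SGD [6], [7] concern particular averaging rules, and the bias of such rules can sometimes be reduced by combining learning rates [8]. The oracle bound of Arjevani *et al.* [9] covers all algorithms, but only rules out rates faster than $K^{-1/2}$. Hu *et al.* [10] prove convex lower bounds for oracles whose bias is chosen by an adversary subject to a bias–variance trade-off. In our problem the bias is produced by correct SGD steps on a single fixed function, and the server can probe that function at any point and with many learning rates.

We make three contributions, in the setting described in the abstract. 1) For $\tau\ge2$, we prove that every server needs $\Omega(\varepsilon^{-6})$ rounds to reach gradient norm $\varepsilon$ in sufficiently high dimension. This is the main result. 2) We match the bound by retuning Fed-MADRL. In an explicit parameter range and for small $\varepsilon$, the two bounds agree in every parameter up to an absolute constant. For $\tau=1$ the answer is $\Theta(\varepsilon^{-4})$, so a second local step costs a factor of order $\varepsilon^{-2}$ in communication. 3) For $\tau=2$ and exact gradients, we show that $O(\varepsilon^{-5})$ rounds suffice. The barrier therefore cannot be explained by deterministic client drift alone.

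Our proof uses a chain of stages, as in [9], [11]. Hiding sign vectors behind flat gates and charging information to each stage follows Peng, Tang, and Jia [12]. A workspace holding a new hidden direction for each stage appears in the zeroth-order construction of Xia and Yuan [13]. The new ingredient is a family of *erasers*, built from Moreau envelopes, that the agents visit but the server cannot find.

Sections II and III define the protocol and the minimax problem. Section IV describes two servers, Section V states the results, and Section VI concludes. The proofs are in the appendices, and Table I collects the notation.

TABLE I: Main notation

| Symbol | Meaning |
|---|---|
| $N,\ K,\ \tau$ | Numbers of agents, rounds, and local steps |
| $d$ | Number of model parameters |
| $f^n,\ f$ | Local and joint objectives |
| $\eta,\ \beta$ | Local and global learning rates |
| $Q,\ \Delta$ | Quantizer and bound on its error norm |
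| $L,\ Z,\ \sigma,\ F$ | Bounds on smoothness, gradients, noise, and initial gap |

## II. System Model

Agent $n$ has an objective $f^n:\mathbb R^d\to\mathbb R$, and the system seeks to maximize $f=\frac1N\sum_n f^n$. Given a starting point $\theta_0$ and a learning rate $\eta$, the agent computes

$$\theta_i=\theta_{i-1}+\eta\big(\nabla f^n(\theta_{i-1})+Y_i\big),\qquad i=1,\dots,\tau, \tag{1}$$

where $Y_i$ is gradient noise. It then uploads $Q(\theta_\tau)$. We call this exchange a *query*.

The quantizer rounds each coordinate independently and without bias to one of its two neighbors in the grid $\delta(\mathbb Z+\frac12)$, where $\delta=\Delta/\sqrt d$. Hence

$$\mathbb E\,Q(\theta)=\theta,\qquad \|Q(\theta)-\theta\|\le\Delta,\qquad \mathbb E\|Q(\theta)-\theta\|^2\le\Delta^2/4. \tag{2}$$

In [1], $\Delta$ denotes both the bin width and a bound on the error norm. We adopt the second meaning, which is the one used in the proof there. Like that proof, our upper bounds ignore overflow. Clipping to a finite range of grid points is a function of the unclipped upload, so our lower bounds hold for any number of quantization levels.

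## III. Minimax Problem Formulation

A *server* queries every agent once per round. For each query it chooses $\theta_0\in\mathbb R^d$ and $\eta\in(0,1/L]$ as arbitrary measurable functions of all earlier uploads and its own randomness. After $K$ rounds it outputs a point $\hat\theta$. It knows the problem parameters, and its memory, computation, and downlink are unlimited.

For fixed $N,\tau,L,Z,\sigma,F,\Delta$, define

$$\mathcal R(K)=\sup_d\ \inf_{\text{servers}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\hat\theta)\|^2, \tag{3}$$

where the instances satisfy the assumptions of Section V. Let $K(\varepsilon)$ be the least $K$ with $\mathcal R(K)\le\varepsilon^2$. The guarantee in [1] does not depend on $d$ and gives $\mathcal R(K)=O(K^{-1/4})$.

## IV. Federated Training Algorithms

### A. The Fed-MADRL Server

**Algorithm 1** (from [1]). Set $\bar\theta_0=0$. In round $k=0,\dots,K-1$, query every agent with $(\bar\theta_k,\eta)$ and set

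$$\bar\theta_{k+1}=(1-\beta)\bar\theta_k+\frac\beta N\sum_{n=1}^N Q(\theta^n_{k,\tau}).$$

We output a uniformly random one of $\bar\theta_0,\dots,\bar\theta_{K-1}$.

### B. A Three-Query Server for Two Local Steps

With $\tau=2$, an upload measures the sum of the gradients at two points. Three such sums, taken over the three pairs of a triple of points, determine each gradient. Let $R^n(\theta,\eta)$ denote the average of $(Q(\theta_2)-\theta)/\eta$ over $B$ queries to agent $n$ with $(\theta,\eta)$.

**Algorithm 2.** Start at $\theta=0$ and repeat the following steps.

1. For each $n$, obtain $R_1^n=R^n(\theta,\eta)$ and $R_2^n=R^n(\theta,2\eta)$.
2. For each $n$, obtain $R_3^n=R^n(\theta+\eta R_1^n/2,\ \eta)$.
3. Set $\hat g=\frac1{2N}\sum_n(R_1^n+R_2^n-R_3^n)$ and replace $\theta$ by $\theta+\hat g/L$.

Output a uniformly random one of the points at which $\hat g$ was formed.

## V. Convergence Analysis

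We use the three assumptions of [1], reading the first as a conditional variance bound. Instances also satisfy $\sup f-f(0)\le F$.

**Assumption 1.** *Conditionally on the past, each $Y_i$ has mean zero and $\mathbb E\|Y_i\|^2\le\sigma^2$.*

**Assumption 2.** *Each $\nabla f^n$ is $L$-Lipschitz.*

**Assumption 3.** *For all $n$ and $\theta$, $\|\nabla f^n(\theta)\|\le Z$.*

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $L,Z,\sigma,F,\Delta>0$, and put*

$$\sigma_*=\min\{\sigma,L\Delta/\tau\},\qquad Z_*=\min\{Z,\sigma_*\},\qquad F_*=\min\{F,Z^2/L,L\Delta^2\}.$$

*Suppose that $0<\varepsilon\le c\min\{Z_*,\sqrt{LF_*}\}$ and*

$$K\le c\,\frac{L^3F_*\Delta^2}{N\varepsilon^4}\times\begin{cases}1,&\tau=1,\\[2pt] (Z_*^2+\sigma_*^2/\tau)/\varepsilon^2,&\tau\ge2.\end{cases} \tag{4}$$

*Let $d$ be sufficiently large in terms of these parameters. Then every server has an instance on which, with probability at least $1/2$, $\|\nabla f\|\ge2\varepsilon$ at its output and at every starting point it sends.*

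*Proof.* The proof is given in Appendix A. □

**Remark 1.** The instance has about $\varepsilon^{-2}$ stages, each of which requires learning a hidden direction. If $\eta\lesssim\varepsilon$, an agent moves only $O(\varepsilon^2)$ in that direction, and $\varepsilon^{-4}$ uploads are needed to learn it through the quantizer. If $\eta$ is larger, the first step is informative. However, the noise then sends the agent into one of many narrow cones, where the second step cancels the informative part of the first. The distance along the cone encodes $\eta$, so one function works for all these learning rates. The server could defeat the construction by starting an agent inside a cone, but a quantized upload reveals too little to locate one. The noise in this instance is additive, bounded, and i.i.d. for each agent.

**Theorem 2.** *If $\beta\eta\tau\le1/(2L)$, Algorithm 1 satisfies*

$$\mathbb E\|\nabla f(\hat\theta)\|^2\le\frac{2F}{\beta\eta\tau K}+2L^2\eta^2\tau^2\Big(Z^2+\frac{\sigma^2}\tau\Big)\mathbb 1_{\tau\ge2}+2L\beta\eta\sigma^2+\frac{L\beta\Delta^2}{2N\eta\tau}. \tag{5}$$

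*For $\tau\ge2$ and $\varepsilon\le\min\{Z,\sqrt{LF}\}$, suitable learning rates make this at most $\varepsilon^2$ with*

$$K=O\!\left(\frac{LF\sqrt{Z^2+\sigma^2/\tau}}{\varepsilon^3}+\frac{LF\sigma^2}{\tau\varepsilon^4}+\frac{L^3F\Delta^2(Z^2+\sigma^2/\tau)}{N\varepsilon^6}\right). \tag{6}$$

*Proof.* The proof is given in Appendix B. □

**Theorem 3.** *Let $\tau=2$, $\sigma\ge0$, and $0<\varepsilon\le\min\{Z/N,\sqrt{LF}\}$. With suitable $\eta$ and $B$, Algorithm 2 achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\varepsilon^2$ with*

$$K=O\!\left(\frac{LF}{\varepsilon^2}+\frac{LF\sigma^2}{\varepsilon^4}+\frac{L^3F\Delta^2(\sigma^2+Z\varepsilon)}{N\varepsilon^6}\right). \tag{7}$$

*Proof.* The proof is given in Appendix C. □

**Corollary 1.** *For fixed $N\ge2$ and positive $L,Z,\sigma,F,\Delta$, we have $\mathcal R(K)=\Theta(K^{-1/2})$ if $\tau=1$, and $\mathcal R(K)=\Theta(K^{-1/3})$ for each fixed $\tau\ge2$. If $\tau\ge2$ and $\sqrt{LF}\le Z\le\sigma\le L\Delta/\tau$, then for all sufficiently small $\varepsilon$,*

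$$K(\varepsilon)=\Theta\!\left(\frac{L^3F\Delta^2(Z^2+\sigma^2/\tau)}{N\varepsilon^6}\right)$$

*with absolute implied constants.*

*Proof.* The lower bounds follow from Theorem 1. For the upper bounds, use (5) with $\beta=1/(2\sqrt K)$, taking $\eta=1/L$ if $\tau=1$ and $\eta=K^{-1/6}/(L\tau)$ otherwise. In the stated parameter range the starred quantities equal the unstarred ones, and the last term of (6) dominates for small $\varepsilon$. □

**Remark 2.** Theorem 1 covers every starting point, so it also bounds the criterion $\min_k\mathbb E\|\nabla f(\bar\theta_k)\|^2$ used in [1]. Theorem 3 gives the rate $O(K^{-2/5})$ when $\tau=2$ and $\sigma=0$. It also shows that $Z_*$ cannot in general be replaced by $Z$ in (4).

**Remark 3.** Like the theorem of [1], our results concern the function class defined by Assumptions 1–3. We do not claim that the hard instance is the value function of a spectrum access network, or that the exponent $1/3$ is optimal in a fixed dimension.

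## VI. Conclusion

For agents that take two or more noisy steps with a common learning rate at most $1/L$ and upload their models on a fixed grid, the best dimension-free rate under Assumptions 1–3 is $K^{-1/3}$. The Fed-MADRL server attains it once its local learning rate is retuned. Server momentum, extrapolation, and agent-specific starting points cannot improve the exponent. A faster guarantee requires stronger assumptions or a change at the agents, such as spending all local samples on a single step.

## Appendix A: Proof of Theorem 1

Throughout, $C$ denotes an absolute constant. The terms $o(\cdot)$ refer to $d\to\infty$ with all other parameters fixed. We strengthen the server by letting it make its queries one at a time, to any agents, and we count its output as one more query.

### A. Normalization

**Proposition 1.** *There are absolute constants $\Lambda,C_0\ge2$ and $c_1,c_2\in(0,1)$, with $c_2C_0^2\ge8$, for which the following holds. Let $T\ge1$ be an integer, let the grid spacing be $\delta=D/\sqrt d$, and suppose that*

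$$C_0\le\zeta\le s/10,\qquad \tau s\le c_1D,\qquad C_0\sqrt T\le D. \tag{8}$$

*Put $\alpha=\min\{1/\zeta,\sqrt\tau/s\}$ if $\tau\ge2$, and $\alpha=1$ if $\tau=1$. For large $d$, consider any server that makes $q\le c_2TD^2/(4\alpha^2)$ queries with $\eta\le1/\Lambda$. There is an instance with*

$$(L,Z,\sigma,F)=\big(\Lambda,\ \Lambda(\sqrt T+\zeta),\ s,\ \Lambda T\big)$$

*on which, with probability at least $1/2$, $\|\nabla f\|\ge1/9$ at all $q$ starting points.*

To deduce Theorem 1, put $g=18\varepsilon$ and $\lambda=g\Lambda/L$, and choose

$$D=\frac\Delta\lambda,\qquad s=\frac{c_1\sigma_*}{\Lambda g},\qquad \zeta=\frac{c_1Z_*}{10\Lambda g},\qquad T=\left\lfloor\frac{LF_*}{(C_0\Lambda g)^2}\right\rfloor .$$

For small $c$, we have $T\ge1$ and (8) holds. Replace each normalized objective $f^n(\theta)$ by $g\lambda f^n(\theta/\lambda)$, and multiply the noise by $g$. The resulting smoothness is $L$. The gradients are at most $g\Lambda(\sqrt T+\zeta)\le Z$, the noise level is $gs\le\sigma$, and the gap is at most $g^2\Lambda^2T/L\le F$.

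A learning rate $\eta\le1/L$ corresponds to the normalized rate $\eta L/\Lambda\le1/\Lambda$. For $\tau\ge2$ we have $\alpha^{-2}\ge(\zeta^2+s^2/\tau)/2$. Thus, for small $c$, (4) implies $NK+1\le c_2TD^2/(4\alpha^2)$. Since $g/9=2\varepsilon$, Theorem 1 follows.

We now prove Proposition 1. We take $c_1=1/2000$ and choose $\Lambda$, $c_2$, and $C_0$ in that order. Note that $q$ is bounded independently of $d$.

### B. A Chain with One Key per Stage

Let $m$ be the largest multiple of $T$ with $3m\le d$, so that $m\ge d/4$ for large $d$. Write $\theta=(z,a,x_1,\dots,x_T)$ with $z,a\in\mathbb R^m$ and $x_j\in\mathbb R^{m/T}$. The objectives ignore any remaining coordinates. We write $\theta[l]$ for a coordinate and set $\Sigma_n=\{\pm n^{-1/2}\}^n$.

Fix the following scalar functions.

- $S$ is smooth and nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$. Put $S_{t_0,t_1}(t)=S((t-t_0)/(t_1-t_0))$.
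- $\rho$ is smooth and odd, with $0\le\rho'\le1$, $\rho(t)=t$ for $|t|\le2$, and $\rho'(t)=0$ for $|t|\ge3$.
- $V$ is even, with $V(0)=0$ and $V'(t)=\min\{(t-1)_+,1\}$ for $t\ge0$.
- $\kappa=\sin^2\vartheta$, where $\vartheta=\frac\pi2S_{1/4,3/8}$.
- $A$ is smooth and nondecreasing, vanishes on $(-\infty,1/8]$, is constant on $[1,\infty)$, and satisfies $A'\ge1+12\max\kappa'$ on $[1/4,3/8]$.

For $w\in\Sigma_n$ and $x\in\mathbb R^n$, define

$$P_w(x)=\frac1n\sum_l\rho\big(n\,w[l]\,x[l]\big),\qquad U(x)=\frac1n\sum_lV\big(\sqrt n\,x[l]\big).$$

Both functions are $1$-Lipschitz and have $C$-Lipschitz gradients, and $|P_w|\le3$. Since $\rho$ is odd, $P_w(x)$ is the inner product of $w$ with a vector of norm at most $3$ that depends only on $x$. For uniform $w$, fixed $x$, and a fixed unit vector $y$, Hoeffding's inequality gives

$$\Pr\big(P_w(x)>1/8\big)\le \exp(-n/1152),\qquad \Pr\big(|\langle w,y\rangle|>t\big)\le2\exp(-nt^2/2). \tag{9}$$

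We also need the following implication:

$$\gamma\ge1,\quad P_w(x)\le\tfrac12\quad\Longrightarrow\quad\|\gamma\nabla P_w(x)-\nabla U(x)\|^2\ge\tfrac18. \tag{10}$$

Indeed, with $t_l=n\,w[l]\,x[l]$, coordinate $l$ of this vector is $w[l](\gamma\rho'(t_l)-V'(t_l))$. The factor in parentheses is at least $1$ whenever $t_l\le1$. If a fraction $p$ of the coordinates have $t_l\le1$, then $P_w(x)\ge1-4p$, so $p\ge1/8$.

Take *keys* $u_j\in\Sigma_m$ and vectors $w_j\in\Sigma_{m/T}$ for $j\le T$. Put $p_j=P_{u_j}(a)$ and $r_j=P_{w_j}(x_j)$, and define

$$g_j=(1-\kappa(r_j))\prod_{i<j}\kappa(r_i),\qquad H_j=3+p_j+\kappa(p_j)(3+r_j)\in[0,12].$$

With $\omega(z)=1-S_{1,2}(\|z\|)$, the two parts of the chain are

$$h=\omega(z)\sum_{j=1}^Tg_jH_j,\qquad \varphi=\sum_{j=1}^T\big(A(r_j)-U(x_j)\big)-U(a)-\sqrt{1+\|z\|^2}.$$

For $J\le T$, let $\varphi^J$ be $\varphi$ without the terms $A(r_j)$ for $j\ge J$, and let

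$$h^J=\omega(z)\Big(\sum_{j<J}g_jH_j+(3+p_J)\prod_{i<J}\kappa(r_i)\Big).$$

These truncations involve neither $w_J,\dots,w_T$ nor $u_{J+1},\dots,u_T$, and $\varphi^J$ involves no key. Moreover,

$$h=h^J\quad\text{on the open set }\{p_J<1/4,\ r_J<1/4\}. \tag{11}$$

**Lemma 1.** *There is an absolute constant $L_0\ge1$ such that the following hold for each $\tilde h\in\{h,h^1,\dots,h^T\}$.*

*(a) $0\le\tilde h\le12$, $\|\nabla\tilde h\|\le L_0$, and $\|\nabla^2\tilde h\|\le L_0$.*

*(b) If coordinate $l$ belongs to a block of $(a,x)$ of size $n$, then $|\partial_l\tilde h|\le L_0/\sqrt n$, and $\partial_l\tilde h=0$ when $|\theta[l]|\ge3/\sqrt n$.*

*(c) $\|\nabla(\varphi+h)\|^2\ge1/8$ wherever $r_T<1/4$.*

*Proof.* (a) Let $\psi=\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$, where $\vartheta_j=\vartheta(r_j)$. The weights in $h$, and likewise those in $h^J$, are squared norms of mutually orthogonal coordinate projections of the unit vector $\psi$. Differentiate along a line of unit speed in $\mathbb R^d$. Because the blocks $x_j$ are disjoint, $\sum_j(\dot\vartheta_j^2+|\ddot\vartheta_j|)\le C$. The vectors obtained from $\psi$ by rotating different sets of its factors through $\pi/2$ are orthonormal. Therefore

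$$\|\dot\psi\|^2=\sum_j\dot\vartheta_j^2\le C,\qquad \|\ddot\psi\|\le\sum_j|\ddot\vartheta_j|+3\sum_j\dot\vartheta_j^2\le C.$$

The weights sum to at most $1$. Their absolute first derivatives sum to at most $2\|\dot\psi\|$, and their absolute second derivatives sum to at most $2\|\dot\psi\|^2+2\|\ddot\psi\|$. The functions $\omega$, $H_j$, and $3+p_J$ have bounded values and bounded first and second derivatives. The product rule gives (a).

(b) We have $\sum_j|\partial\tilde h/\partial p_j|\le C$ and $|\partial\tilde h/\partial r_j|\le C$. Now use $\partial_lP_w(x)=w[l]\rho'(\sqrt n\,x[l])$.

(c) If $\|z\|\ge1$, both $z$-gradients are nonpositive multiples of $z$, and that of $\varphi$ has norm at least $1/\sqrt2$. Suppose instead that $\|z\|<1$, so that $\omega=1$.

The sum $\sum_jg_jH_j$ is affine in each variable $\kappa(r_i)$ and stays in $[0,12]$ as that variable ranges over $[0,1]$. Its slope in that variable is therefore at most $12$ in absolute value. Also, $\partial H_i/\partial r_i\ge0$. If some $r_i\in[1/4,3/8]$, the coefficient of $\nabla P_{w_i}$ in the $x_i$-gradient is thus at least $A'(r_i)-12\kappa'(r_i)\ge1$, and (10) applies.

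Otherwise, let $j$ be the first index with $r_j<1/4$. Locally, $h=H_j$. If $p_j\le1/2$, apply (10) to the block $a$, using $\partial H_j/\partial p_j\ge1$. If $p_j>1/2$, apply it to the block $x_j$, where the coefficient is $A'(r_j)+1$. □

### C. The Erasers and the Hard Instance

For $\tilde h$ as in Lemma 1 and $0<t<1/(2L_0)$, consider the Moreau envelope

$$M(\theta,t)=\min_y\Big\{\tilde h(y)+\frac{\|y-\theta\|^2}{2t}\Big\}.$$

The minimized function is strongly convex. Its minimizer $y(\theta,t)$ is the unique solution of

$$y+t\nabla\tilde h(y)=\theta, \tag{12}$$

so this map inverts a gradient ascent step. From (12),

$$\|y(\theta,t)-y(\theta',t')\|\le2\|\theta-\theta'\|+2L_0|t-t'|. \tag{13}$$

The envelope theorem gives $\nabla_\theta M=\nabla\tilde h(y)$ and $\partial_tM=-\|\nabla\tilde h(y)\|^2/2$. Hence the full gradient of $M$ is bounded by $C$ and is $C$-Lipschitz. Also, $0\le M(\theta,t)\le\tilde h(\theta)$, and $M$ depends on $z$ only through $\|z\|$.

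Fix a unit vector $e$ in the $z$-block. For $v\in\Sigma_m$, also regarded as a vector in that block, put

$$b_v=sv+\zeta e,\qquad t_v(\theta)=\langle z,v\rangle/s,\qquad \pi_v(\theta)=\theta-t_v(\theta)b_v.$$

Define the *eraser*

$$G_v(\theta)=-\chi(t_v(\theta))\,M\big(\pi_v(\theta),t_v(\theta)\big),\qquad \chi(t)=S_{99,100}(st)\Big(1-S_{\frac1{100L_0},\frac1{50L_0}}(t)\Big),$$

with $G_v=0$ wherever $\chi=0$. The linear maps $st_v$, $t_v$, and $\pi_v$ have norm at most $3$. Thus $G_v\le0$, and its gradient is bounded by $L_1$ and is $L_1$-Lipschitz, for an absolute constant $L_1\ge L_0$. Furthermore,

$$\nabla_{(a,x)}G_v=-\chi(t_v)\,\nabla_{(a,x)}\tilde h\big(y(\pi_v,t_v)\big). \tag{14}$$

On the support of $G_v$ we have $st_v\ge99$ and $\|z-t_vb_v\|\le2$. The component of $z$ orthogonal to $v$ then has norm at most $st_v/10+2\le st_v/8$. The support therefore lies in

$$\mathcal C_v=\{\theta:\ \|z\|\ge99,\ \langle z,v\rangle\ge0.99\|z\|\}.$$

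Let $\nu=m^{-1/4}$. A *codebook* $\mathcal V=\{\pm v^1,\dots,\pm v^m\}\subset\Sigma_m$ is *valid* if $e,v^1,\dots,v^m$ have pairwise inner products at most $\nu$ in absolute value. For a valid codebook and large $d$, the closed sets $\mathcal C_v$ are disjoint. Hence $\sum_{v\in\mathcal V}G_v$ satisfies the same derivative bounds as one eraser.

The instance uses the erasers built from $\tilde h=h$. It has $\lfloor N/2\rfloor$ agents of each of two types.

- **Type I** has objective $\varphi-\zeta\langle e,z\rangle$ and exact gradients.
- **Type II** has objective $h+\zeta\langle e,z\rangle+\sum_{v\in\mathcal V}G_v$. Its noise is $Y_i=sv_i$, where the *kicks* $v_i$ are independent and uniform on $\mathcal V$.

If $N$ is odd, the remaining agent has objective $0$ and no noise. For large $\Lambda$ and a valid codebook, the instance has the parameters in Proposition 1. Since $f=\frac{\lfloor N/2\rfloor}N(\varphi+h+\sum_vG_v)$ and $\lfloor N/2\rfloor/N\ge1/3$, Lemma 1(c) gives

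$$r_T<1/4,\quad\theta\notin\bigcup_{v\in\mathcal V}\mathcal C_v\quad\Longrightarrow\quad\|\nabla f(\theta)\|\ge1/9. \tag{15}$$

### D. One Local Run

To each starting point $\theta_0$, assign by a fixed rule a unit vector $e'\perp e$ with $z_0\in\operatorname{span}(e,e')$. Call the kicks *generic* if $e,e',v_1,\dots,v_\tau$ have pairwise inner products at most $\nu$ in absolute value. For large $d$ we have $(\tau+1)\nu\le0.01$, so their Gram matrix has smallest eigenvalue at least $0.99$.

Consider the following recursion, with $G_{v_1}$ built from $\tilde h$:

$$\theta_i=\theta_{i-1}+\eta b_{v_i}+\eta\nabla\tilde h(\theta_{i-1})+\mathbb 1_{i=2}\,\eta\nabla G_{v_1}(\theta_1). \tag{16}$$

Define the free path $\theta_i^\circ=\theta_0+\eta\sum_{k\le i}b_{v_k}$ and the deviation $\xi_i=\theta_i-\theta_i^\circ$.

**Lemma 2.** *Let the kicks be generic, $\eta\le1/\Lambda$, and $d$ large.*

*(a) For all $i\le\tau$, $\|\xi_i\|\le1/50$, and the $z$-part of $\xi_i$ lies in $\operatorname{span}(e,e',v_1,\dots,v_\tau)$.*

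*(b) The $(a,x)$-part of $\xi_\tau$ has norm at most $C\alpha$.*

*(c) If $\theta_\tau[l]\ne\theta_0[l]$ for a coordinate $l$ of $(a,x)$, then both values lie in $[-\delta/4,\delta/4]$.*

*Proof.* Take $\Lambda\ge200L_1$ and $C_0\ge700L_1$. The $z$-gradients of $\tilde h$ and $M$ are multiples of their $z$-arguments, which proves the span assertion by induction. If $\tau=1$, the rest of (a) and (b) is immediate, so assume $\tau\ge2$ for these parts.

Suppose that $\|z_i^\circ\|\le3$ and $\|z_{i+k}^\circ\|\le3$. The Gram bound gives $0.99\eta^2(k^2\zeta^2+ks^2)\le36$, and hence $\eta k\le7\alpha$. At most $1+7\alpha/\eta$ indices therefore satisfy $\|z_i^\circ\|\le3$. While the deviation is at most $1$, the gradient $\nabla\tilde h(\theta_i)$ vanishes at all other indices. Induction yields

$$\|\xi_i\|\le L_1(2\eta+7\alpha)\le1/50. \tag{17}$$

This proves (a). If $\eta s\le200$, it also proves (b), because $\alpha\ge1/s$.

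Now let $\eta s>200$. For $i\ge1$, the Gram bound gives $\|z_i^\circ\|\ge0.99\eta s>3$. Consequently,

$$\xi_\tau=\eta\big(\nabla\tilde h(\theta_0)+\nabla G_{v_1}(\theta_1)\big).$$

Put $\theta'=\theta_0+\eta\nabla\tilde h(\theta_0)$, $t=t_{v_1}(\theta_1)$, and $\pi=\pi_{v_1}(\theta_1)$. The $z$-part $z'$ of $\theta'$ lies in $\operatorname{span}(e,e')$, and $\theta_1=\theta'+\eta b_{v_1}$. Genericity gives

$$|t-\eta|\le\nu(2\|z'\|+\zeta)/s,\qquad\|\pi-\theta'\|\le3\nu(\|z'\|+\zeta).$$

If $\|z_0\|\ge3$, then $\theta'=\theta_0$, and the $z$-part of $\pi$ has norm greater than $2$ for large $d$. Both gradients vanish, so $\xi_\tau=0$.

If $\|z_0\|<3$, then $t-\eta=o(1)$ and $\|\pi-\theta'\|=o(1)$, uniformly over such queries. In particular, $\chi(t)=1$. Equation (12) gives $y(\theta',\eta)=\theta_0$, so (13) gives $\|y(\pi,t)-\theta_0\|=o(1)$. By (14), the $(a,x)$-parts of the two gradients cancel up to $o(1)$, which is at most $\alpha$ for large $d$. This proves (b).

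For (c), let $n$ be the size of the block containing $l$. By Lemma 1(b) and (12), the minimizer in (14) differs from the current iterate by at most $1/\sqrt n$ in coordinate $l$. A step that changes this coordinate must therefore begin within $4/\sqrt n$ of zero, and it has size at most $2\eta L_0/\sqrt n\le1/\sqrt n$. Apply this to the first and last such steps, and use $5/\sqrt n\le10\sqrt{T/d}\le\delta/4$. □

**Lemma 3.** *In addition, suppose that the kicks belong to a valid codebook $\mathcal V$ and that $|\langle e',v\rangle|\le1/2$ for all $v\in\mathcal V$. Then, for $v\in\mathcal V$ and $0\le i\le\tau$, we have $\theta_i\notin\mathcal C_v$ unless $i=1$ and $v=v_1$.*

*Proof.* Let $\mathbf c$ be the coefficient vector of $z_i^\circ$ with respect to $e,e',v_1,\dots,v_i$. Its last $i$ entries equal $\eta s$, and $\|z_i^\circ\|\ge0.99\|\mathbf c\|$.

If $v\notin\{v_1,\dots,v_i\}$, then $\langle z_i^\circ,v\rangle\le0.51\|\mathbf c\|$. If $v\in\{v_1,\dots,v_i\}$ and $i\ge2$, then $\langle z_i^\circ,v\rangle\le(2^{-1/2}+0.01)\|\mathbf c\|$. In both cases, Lemma 2(a) gives

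$$\langle z_i,v\rangle\le\tfrac34(\|z_i\|+1)+1,$$

which is less than $0.99\|z_i\|$ whenever $\|z_i\|\ge99$. □

### E. An Ideal Experiment

Draw all $u_j$, $w_j$, and $v^1,\dots,v^m$ independently and uniformly. Draw in advance the codebook indices and signs of $\tau$ kicks for each query. The $q\tau$ indices are distinct with probability $1-o(1)$. We condition on any such choice of indices and signs, after which the kicks are independent and uniform on $\Sigma_m$.

Give each query an independent *dither* $W$, uniform on $[0,1)^d$, and realize its quantizer as

$$Q(\theta)[l]=\delta\Big(\big\lfloor\theta[l]/\delta-\tfrac12+W[l]\big\rfloor+\tfrac12\Big).$$

The *ideal experiment* maintains a level $J$, initially $1$. When a query arrives with $P_{u_J}(a_0)>1/8$, the level increases by one, and we say that the key has been found. If the level exceeds $T$, the experiment stops. Otherwise the query is answered at the current level as follows.

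- A type I agent uses $\varphi^J$ in place of $\varphi$. The agent with objective $0$ is unchanged.
- A type II agent with generic kicks computes $\xi_\tau$ from (16) with $\tilde h=h^J$. It replaces the $z$-part of $\xi_\tau$ by a nearest point of the net $\mathcal N$ defined below, and calls the result $\bar\xi$. With nongeneric kicks it sets $\bar\xi=0$. It returns $Q(\theta_\tau^\circ+\bar\xi)$.

Here $\mathcal N$ is a $d^{-2}$-net of the unit ball of $\operatorname{span}(e,e',v_1,\dots,v_\tau)$. It depends only on these vectors, contains $0$, and has at most $(3d^2)^{\tau+2}$ points.

**Lemma 4.** *For small $c_2$ and large $d$, the ideal experiment stops within $q$ queries with probability at most $1/4$.*

*Proof.* Put $n_0=\lfloor c_2D^2/\alpha^2\rfloor$. We take $C_0$ large enough that $c_2C_0^2\ge8$, so $q\le Tn_0/2$. Call level $j$ *short* if its key is found after at most $n_0$ answers at that level.

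Condition on the history when level $j$ begins, including the server's seed, the earlier keys, and all $w_i$. The key $u_j$ is still uniform, and the kicks and dithers of the unanswered queries are fresh. Let $\mathsf P$ be the joint law of $u_j$ and the next $n_0$ answers when the level is frozen at $j$. If necessary, extend the server arbitrarily, using fresh kicks and dithers.

Define $\mathsf P_0$ in the same way, except that each type II answer uses a vector $\bar\xi$ that is uniform on $\mathcal N$ and has zero $(a,x)$-part. Under $\mathsf P_0$, the answers are independent of $u_j$.

Compare the two laws of one type II answer, given the key, the query, and the kicks. In the $z$-block, the first law is a component of weight $1/|\mathcal N|$ in the second. This block contributes at most $\ln|\mathcal N|$ to the Kullback–Leibler divergence.

The other coordinates are rounded independently. By Lemma 2(c), a coordinate whose laws differ is a Bernoulli variable with parameters $p,p'\in[1/4,3/4]$. Its divergence is at most $\frac{16}3(p-p')^2$. By Lemma 2(b), these coordinates contribute at most $C\alpha^2/\delta^2$ in total. Convexity of the divergence removes the conditioning on the kicks, and the chain rule gives

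$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le n_0\Big(\frac{C\alpha^2d}{D^2}+(\tau+2)\ln(3d^2)\Big)\le Cc_2d+o(d).$$

Let $\mathcal E$ be the event that one of the resulting $n_0+1$ starting points has $p_j>1/8$. By (9), $\mathsf P_0(\mathcal E)\le(n_0+1)\exp(-m/1152)$. Data processing for the indicator of $\mathcal E$ gives

$$\mathsf P(\mathcal E)\le\frac{\mathrm{KL}(\mathsf P\|\mathsf P_0)+\ln2}{\ln(1/\mathsf P_0(\mathcal E))}\le Cc_2+o(1)\le\frac18.$$

The frozen and ideal experiments agree until the key is found. The expected number of short levels is therefore at most $T/8$. Stopping within $Tn_0/2$ queries requires at least $T/2$ short levels, and Markov's inequality completes the proof. □

**Lemma 5.** *With probability $1-o(1)$, every query of the ideal experiment satisfies $|\langle e',v\rangle|\le1/2$ for all $v\in\mathcal V$.*

*Proof.* Fix a codeword $v$. If neither $v$ nor $-v$ is assigned as a kick, the experiment is independent of $v$, and (9) applies. Otherwise the experiment depends on $v$ only through one answer. Condition on everything except $v$ and the dither $W$ of that answer. This fixes its starting point $\theta_0$. Only a type II query needs consideration.

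Let $\theta^+=\theta_\tau^\circ+\bar\xi$. Then $\|\theta^+-\theta_0\|\le2\tau s\le2c_1D$. Using the same dither in both terms, define

$$\mathbf k=\big(Q(\theta^+)-Q(\theta_0)\big)/\delta\in\mathbb Z^d.$$

Given $v$, the variables $|\mathbf k[l]|$ are independent, and each takes at most two consecutive values. Their means sum to $\|\theta^+-\theta_0\|_1/\delta\le2c_1d$. By Hoeffding's inequality, $\|\mathbf k\|_1\le3c_1d$ except with probability at most $\exp(-2c_1^2d)$.

For $0<t<1$, we have $\sum_{\mathbf k\in\mathbb Z^d}t^{\|\mathbf k\|_1}=\big(\frac{1+t}{1-t}\big)^d$. Taking $t=10^{-3}$, the number of integer vectors with $\|\mathbf k\|_1\le3c_1d$ is at most

$$t^{-3c_1d}\Big(\frac{1+t}{1-t}\Big)^d\le\exp(d/64)\le\exp(m/16).$$

Given $W$, each such vector determines a candidate answer, and hence all the queries of the experiment. We obtain a list of at most $q\exp(m/16)$ candidates for the vectors $e'$, and this list is independent of $v$. By (9), the failure probability for $v$ is at most

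$$\exp(-2c_1^2d)+2q\exp(m/16-m/8).$$

A union bound over the $2m$ codewords proves the lemma. □

### F. Coupling with the Real Protocol

With probability $1-o(1)$, all of the following hold at the answered queries of the ideal experiment.

1. The codebook is valid, and the kicks of every query are generic. This follows from (9), since each query is independent of its own kicks.
2. The conclusion of Lemma 5 holds.
3. Each query answered at level $J$ starts with $p_J\le1/8$. This holds by definition if the level did not increase. If it did, the new key is independent of the query, and (9) applies.
4. At level $J$, every starting point and every type I iterate has $r_j\le1/8$ for all $j\ge J$. This follows from (9), since the experiment does not use $w_j$ while $J\le j$.
5. Rounding to $\mathcal N$ changes no upload. With a common dither, a displacement of norm at most $d^{-2}$ changes an upload with probability at most $\sqrt d\,d^{-2}/\delta=1/(dD)$.

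Suppose that these events hold and that the ideal experiment does not stop. Run the real protocol with the same randomness. We show by induction over the queries that the uploads coincide.

For type I agents, this follows from event 4. For type II agents, consider the ideal trajectory (16). By Lemma 2(a) and (12), all its iterates, as well as the minimizer used by its eraser, have $(a,x)$-parts within $1/25$ of that of $\theta_0$. Events 3 and 4 place these points in the open set (11). The minimizer therefore also solves (12) for $h$, and replacing $h^J$ by $h$ does not change the trajectory.

By Lemma 3, the only eraser that can act along this trajectory is $G_{v_1}$ at $\theta_1$. Thus (16) is exactly the real recursion (1), and event 5 makes the uploads equal.

Every starting point has $r_T\le1/8$ by event 4, and it lies outside all cones by Lemma 3. By (15) and Lemma 4, with probability at least $3/4-o(1)$ the codebook is valid and $\|\nabla f\|\ge1/9$ at every starting point. Averaging over the random instance yields a fixed instance with a valid codebook for which this probability is at least $1/2$. This proves Proposition 1 and Theorem 1. □

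## Appendix B: Proof of Theorem 2

We use the usual analysis of SGD with biased gradients, in which the bias enters through its square. Put $\gamma=\beta\eta\tau$ and $\Gamma^2=Z^2+\sigma^2/\tau$. Write

$$\bar\theta_{k+1}=\bar\theta_k+\gamma\big(\nabla f(\bar\theta_k)+r_k+\xi_k\big),\qquad r_k=\frac1{N\tau}\sum_{n=1}^N\sum_{i=0}^{\tau-1}\big(\nabla f^n(\theta^n_{k,i})-\nabla f^n(\bar\theta_k)\big).$$

The vector $\xi_k$ collects the gradient noise and the rounding errors, and it has mean zero given the earlier rounds. The rounding errors are independent and centered given the local trajectories. Assumption 1, Jensen's inequality across agents, and (2) therefore give

$$\mathbb E\|\xi_k\|^2\le V_0:=\frac{\sigma^2}\tau+\frac{\Delta^2}{4N\eta^2\tau^2}.$$

If $\tau=1$, then $r_k=0$. Otherwise (1) gives $\mathbb E\|\theta^n_{k,i}-\bar\theta_k\|^2\le2\eta^2\tau^2\Gamma^2$, so $\mathbb E\|r_k\|^2\le2L^2\eta^2\tau^2\Gamma^2$.

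Let $g=\nabla f(\bar\theta_k)$. Smoothness gives

$$\mathbb Ef(\bar\theta_{k+1})-\mathbb Ef(\bar\theta_k)\ge\gamma\,\mathbb E\langle g,g+r_k\rangle-L\gamma^2\,\mathbb E\|g+r_k\|^2-L\gamma^2V_0.$$

Since $2\langle g,g+r_k\rangle=\|g\|^2+\|g+r_k\|^2-\|r_k\|^2$ and $L\gamma\le1/2$, the right side is at least

$$\frac\gamma2\,\mathbb E\|g\|^2-\frac\gamma2\,\mathbb E\|r_k\|^2-L\gamma^2V_0.$$

Summing over $k$ proves (5).

For (6), take $\eta\tau=\varepsilon/(3L\Gamma)$, $\gamma=\min\{\eta\tau,\varepsilon^2/(6LV_0)\}$, and $K=\lceil5F/(\gamma\varepsilon^2)\rceil$. The right side of (5) is then at most $(\frac25+\frac29+\frac13)\varepsilon^2\le\varepsilon^2$. □

## Appendix C: Proof of Theorem 3

Choose

$$\eta=\frac{\varepsilon}{10L\sqrt{\sigma^2+Z\varepsilon}},\qquad B=\left\lceil\frac{100}{\varepsilon^2}\Big(2\sigma^2+\frac{\Delta^2}{4N\eta^2}\Big)\right\rceil.$$

Since $\varepsilon\le Z/N$, we have $L\eta\le1/(10\sqrt N)$, so both learning rates are allowed. Condition on the history at the start of an iteration. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mu=\varepsilon/10$.

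Fix an agent, let $g=\nabla f^n$, and define $\Psi(\theta,\eta)=g(\theta)+g(\theta+\eta g(\theta))$. This map is $3L$-Lipschitz in $\theta$. With $y=\theta+\eta g(\theta)$,

$$\Psi(\theta,\eta)+\Psi(\theta,2\eta)-\Psi(y,\eta)-2g(\theta)=g(y+\eta g(\theta))-g(y+\eta g(y)), \tag{18}$$

and the right side has norm at most $L^2\eta^2Z$.

A batch average with learning rate $\eta'\in\{\eta,2\eta\}$ equals $\Psi$ at its starting point plus two errors. The first is the effect of $Y_1$ on the second gradient, and it has $L^2$-norm at most $L\eta'\sigma$. The second is the batch average of the centered gradient noise and rounding error. Its $L^2$-norm is at most $\sqrt N\mu$ for one agent, and at most $\mu$ after averaging over the agents.

The third starting point $\hat y=\theta+\eta R_1^n/2$ therefore satisfies

$$\|\hat y-y\|_{L^2}\le\frac\eta2\big(L\eta Z+L\eta\sigma+\sqrt N\mu\big).$$

Hence $\|\Psi(\hat y,\eta)-\Psi(y,\eta)\|_{L^2}\le\frac32L^2\eta^2Z+L\eta\sigma+\mu$. Adding this bound, the bound for (18), and the errors of the three batches gives

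$$2\|\hat g-\nabla f(\theta)\|_{L^2}\le\tfrac52L^2\eta^2Z+5L\eta\sigma+4\mu\le\varepsilon.$$

Finally, smoothness gives

$$f(\theta+\hat g/L)\ge f(\theta)+\frac{\|\nabla f(\theta)\|^2-\|\hat g-\nabla f(\theta)\|^2}{2L}.$$

After $I=\lceil3LF/\varepsilon^2\rceil$ iterations, $\mathbb E\|\nabla f(\hat\theta)\|^2\le2LF/I+\varepsilon^2/4\le\varepsilon^2$. The number of rounds is $3BI$, which proves (7). □
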